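# How many effects can conditional inference after multiple testing handle? Sharp limits with an estimated covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional confidence intervals for significant effects use an estimated covariance matrix, and their existing justification holds the number $m$ of effects fixed. We determine how fast $m$ may grow with the sample size $n$. We assume Gaussian data, non-random critical values in $[1,\sqrt n]$, and correlation matrices with eigenvalues bounded away from zero. As in the existing theory, the guarantees concern selection events of non-vanishing probability. With the sample covariance matrix, and eigenvalues also bounded above, the intervals are asymptotically exact after every step-down or step-up test if $m=o(n^2)$. When $m$ is proportional to $n^2$, conditional coverage can be arbitrarily close to zero. For Holm's test the critical exponent is four. Beyond it, the interval can become uninformative even with independent effects. Thresholding the covariance estimate lowers Holm's exponent to two and can destroy coverage on data for which the singular sample covariance matrix gives asymptotically exact inference.

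## 1 Introduction

Studies that estimate many treatment effects usually highlight those that survive a multiple test. Dzemski, Okui and Wang (2025, henceforth DOW) construct estimators and confidence intervals that account for this selection after step-down and step-up tests. Their algorithm scales to hundreds of effects. One of their applications has 371 mutual funds and fewer than 300 monthly observations, and uses a regularised covariance estimate. Their asymptotic theory, however, keeps the number of effects fixed.

This paper asks how far that theory can be extended. The method moves the vector of $t$-statistics along a line whose direction is estimated. With the sample covariance matrix, the error in this direction has squared Mahalanobis length of about $m/n$. One might therefore expect the method to fail once $m$ is comparable to $n$, and regularisation to help. We find that the method survives much longer, and that regularisation can hurt.

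| Test | Covariance estimate | Asymptotically exact if | Counterexample |
|---|---|---|---|
| All step-down and step-up rules | Sample | $m=o(n^2)$ | $m\asymp n^2$: coverage near 0 |
| Holm | Sample | $m\le n^{4-\epsilon}$ | $m=n^{4+\epsilon}$: coverage tends to 1, length in standard errors diverges |
| Holm | Thresholded | $m\le n^{2-\epsilon}$ | $m=n^{2+\epsilon}$: coverage near 0 |

All rows assume Gaussian data and correlation eigenvalues bounded away from zero. The first also assumes eigenvalues bounded above and non-random critical values in $[1,\sqrt n]$. We use DOW's criterion, which weights the conditional error by the probability of the selection event. Each counterexample satisfies the assumptions of the matching positive result, apart from the growth rate. In each, the true covariance matrix would give exact inference.

Two ideas drive the positive results. First, the estimated line is tangent to a curve along which conditional inference is exact, so the sampling error of order $n^{-1/2}$ cancels to first order. Second, we prove an anti-concentration inequality at scale $m^{-1/4}$ for the boundary of Holm's selection event, allowing strong common factors.

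**Relation to the literature.** DOW build on the polyhedral method of Lee, Sun, Sun and Taylor (2016). Uniform validity of such methods in fixed dimension is also studied by Tibshirani, Rinaldo, Tibshirani and Wasserman (2018) and Andrews, Kitagawa and McCloskey (2024). For growing dimension, Tian and Taylor (2017) give positive results and Tibshirani et al. (2018) give a counterexample. Those results concern non-Gaussian errors, whereas ours isolate covariance estimation. Ota (2026) studies interval length after the Lasso in proportional dimensions with known noise variance. Chen and Gao (2026) document problems with plug-in covariances after clustering and develop a test that avoids them. We know of no earlier sharp growth rates for plug-in inference after stepwise testing.

Our proofs borrow several tools. Rotating two independent Gaussian vectors is the Maurey–Pisier device (Pisier 1986). Our bound for general rules is a version of the familiar $\sqrt m$ bound on the total influence of a monotone set; see Keller, Mossel and Sen (2012) for Gaussian influences. For Holm's test we use Nazarov's (2003) inequality and a sublevel-set argument of van der Corput type (see Carbery, Christ and Wright 1999). Kozbur's (2021) anti-concentration bound for one Gaussian order statistic grows linearly in its rank. We need to control all ranks together.

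**Organisation of the paper.** Section 2 defines the procedures, Section 3 states the results, and Section 4 explains the exponents. Section 5 concludes. The appendices contain the proofs.

## 2 Setup and procedures

### 2.1 Effect estimates and selection rules

We observe $n+1$ independent draws from an $m$-variate normal distribution with mean $\theta$. The sample mean is $\hat\theta\sim N(\theta,V)$, and $\hat V$ is the sample covariance matrix divided by $n+1$. The procedures are scale equivariant, so we measure each effect in true standard errors. Then $V$ is a correlation matrix $\Omega$. The $t$-statistics are $X_h=\hat\theta_h/\sigma_h$, where $\sigma_h^2=\hat V_{hh}$.

Let $\psi(x)=x$ for one-sided and $\psi(x)=|x|$ for two-sided testing. All theorems cover both cases. A step-down rule rejects the largest remaining $\psi(X_h)$ as long as it reaches a critical value. That value depends on the remaining set and cannot increase as the set shrinks. A step-up rule instead accepts hypotheses from the smallest statistic upwards.

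Let $\hat S$ be the set of significant effects. Fix a set $S$ containing the effect of interest, which we label 1, and write $\{\hat S=S\}=\{X\in\mathcal X\}$. Suppose the critical values are non-random and lie in $[1,\bar c]$. By Lemma 1 of DOW and its step-up counterpart, $\mathcal X$ is a finite union of sets
$$
\{x:\ \psi(x_h)\ge u_h\text{ for }h\in S,\ \ \psi(x_h)<u_h\text{ for }h\notin S\},\qquad u_h\in[1,\bar c]. \tag{1}
$$

Holm's (1979) rule uses $c_k=\Phi^{-1}(1-\beta/k)$ when $k$ hypotheses remain. Here $\beta\in(0,0.15]$ is fixed. It is the nominal family-wise error rate, or half that rate for two-sided testing.

### 2.2 Conditional inference with estimated correlations

Let $\tilde\Omega$ be an estimate of $\Omega$ with unit diagonal, and let $\hat\Omega$ be the sample correlation matrix. Define
$$
x(t)=X+t\,\tilde\Omega_{\bullet 1}/\sigma_1,\qquad A=\{t:x(t)\in\mathcal X\},\qquad \xi=\hat\theta_1-\theta_1 .
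$$
The set $A$ is DOW's conditional support, recentred and rescaled. Their pivot at the candidate value $\theta_1+d$ is
$$
U(d)=\frac{\int_{A\cap(-\infty,0]}\phi\big((\xi-d+t)/\sigma_1\big)\,dt}{\int_A\phi\big((\xi-d+t)/\sigma_1\big)\,dt},
$$
which decreases in $d$. The conditional confidence interval is
$$
\mathrm{CCI}_\alpha=\{\theta_1+d:\ \alpha/2\le U(d)\le1-\alpha/2\},
$$
and the point estimate solves $U(d)=1/2$.

The quantities $m,\theta,\Omega,S$ and the rule may all depend on $n$. We measure error by
$$
\Delta_n=\sup_{0<p<1}\big|P(U(0)\le p\mid\hat S=S)-p\big|\,P(\hat S=S).
$$
If $\Delta_n\to0$, then DOW's conclusions of asymptotically exact coverage and median-unbiasedness hold. Our positive results hold along every sequence satisfying their conditions, and hence uniformly.

## 3 Asymptotic properties

Throughout, $\kappa>0$, $\epsilon>0$, $C_0<\infty$ and $\alpha\in(0,1)$ are fixed.

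### 3.1 General step-down and step-up rules

**Theorem 1 (Quadratic limit).** *Let $\tilde\Omega=\hat\Omega$.*

*(a) Consider any step-down or step-up rule with non-random critical values in $[1,\bar c]$, where $\bar c\le\sqrt n$. If $\Omega\succeq\kappa I$ and*
$$
m+\bar c^{\,2}\sum_h\Omega_{h1}^2=o(n^2),
$$
*then $\Delta_n\to0$.*

*(b) Suppose $\sqrt m/n\to\gamma\in(0,\infty)$, and let $\pi>0$. There are designs with all eigenvalues of $\Omega$ in $[1/3,3]$, and step-down rules with two critical values of order $\sqrt{\log m}$, such that*
$$
\lim P(\hat S=S)>0,\qquad \limsup P(\theta_1\in\mathrm{CCI}_\alpha\mid\hat S=S)\le\pi .
$$

The sum in (a) is at most the largest eigenvalue of $\Omega$. With bounded eigenvalues, the condition is therefore $m=o(n^2)$, and (b) shows that no positive multiple of $n^2$ is safe. Without an upper eigenvalue bound, $m\log m=o(n^2)$ suffices for critical values that are $O(\sqrt{\log m})$.

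### 3.2 Holm's rule

**Theorem 2 (Quartic limit).** *Consider Holm's rule with $\tilde\Omega=\hat\Omega$.*

*(a) If $\Omega\succeq\kappa I$ and $m\le n^{4-\epsilon}$, then $\Delta_n\to0$.*

*(b) If $n^{4+\epsilon}\le m\le n^{C_0}$, there are designs with $\Omega=I$ and $P(\hat S=S)\to1/2$ such that, for every fixed $d>0$,*
$$
P\big([\theta_1-d,\theta_1+d]\subseteq\mathrm{CCI}_\alpha\mid\hat S=S\big)\to1 .
$$

In (b), the effect of interest is overwhelmingly significant and its estimator is independent of all the others. With known correlations, the conditional interval would approach the conventional one. With estimated correlations, its length in standard errors diverges and its coverage tends to one at every nominal level.

### 3.3 Regularised covariance estimates

The *thresholded estimator* applies hard or soft thresholding at level $2\sqrt{(\log m)/n}$ to the off-diagonal entries of $\hat\Omega$ (cf. Bickel and Levina 2008). For polynomially growing $m$, it meets the accuracy condition in (a) below.

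**Theorem 3 (Thresholding halves the exponent).** *Consider Holm's rule.*

*(a) Suppose $\max_h|\tilde\Omega_{h1}-\Omega_{h1}|\le n^{-1/2}(\log n)^{C_0}$ with probability tending to one. If $\Omega\succeq\kappa I$ and $m\le n^{2-\epsilon}$, then $\Delta_n\to0$.*

*(b) Suppose $n^{2+\epsilon}\le m\le n^{C_0}$, and let $\pi>0$. There are one-factor designs with $\Omega\succeq I/2$ in which the thresholded estimator gives*
$$
\lim P(\hat S=S)>0,\qquad \limsup P(\theta_1\in\mathrm{CCI}_\alpha\mid\hat S=S)\le\pi .
$$

If also $m\le n^{4-\epsilon}$, Theorem 2(a) applies to the designs in (b). The sample covariance matrix, whose rank is only $n$, then gives conditional coverage tending to $1-\alpha$ on the same data.

## 4 Discussion

### 4.1 Where the exponents come from

The following account is heuristic. A generic estimator displaces each coordinate of the line by about $n^{-1/2}$. The error of the sample covariance matrix is special: up to scale, it is an independent copy of the noise on which the method conditions. Adding it almost rotates that noise, which leaves its distribution unchanged. What remains is a displacement of order $1/n$, chiefly an inflation of variance.

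A selection event that depends on a count of $k$ independent statistics is sensitive to displacements of order $k^{-1/2}$. General rules allow $k\asymp m$, which gives the limit $n^2$.

For Holm's rule, consider independent statistics with common mean $2\sqrt{\log m}$. Whether all hypotheses are rejected is then decided when about $\sqrt m$ remain, so the relevant scale is $m^{-1/4}$. Comparing it with $1/n$ and $n^{-1/2}$ gives $n^4$ and $n^2$. Lemma B.4 shows that no means, and no correlation matrix with $\Omega\succeq\kappa I$, produce a polynomially finer scale.

### 4.2 The role of stepping down

The polynomial limits are a feature of stepwise testing. For the one-sided Bonferroni rule, $\mathcal X$ is an orthant. Nazarov's inequality can then replace Lemma B.4 in the proofs of Theorems 2(a) and 3(a), and both conclusions hold for every polynomial growth rate.

## 5 Conclusion

For Gaussian data, DOW's guarantees extend well beyond $m=n$, up to limits that depend on the test and on the covariance estimate. Greater entrywise accuracy of that estimate need not improve conditional inference.

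Several questions remain. The criterion $\Delta_n$ says nothing about selection events of vanishing probability. We do not treat bootstrap critical values or non-Gaussian data. Theorem 3(b) concerns pure thresholding, and does not show that the factor-adjusted estimator of Fan, Liao and Mincheva (2013) fails in DOW's application.

## Overview of the appendix

Appendix A proves the theorems from the lemmas in Appendix B. We write $L=\log m$ and let $C$ denote constants that do not depend on $n$. Inequalities are asserted for sufficiently large $n$, or sufficiently large $m$ in Lemmas B.4 and B.5. In all theorems $m$ is at most polynomial in $n$.

Let $a=\Omega_{\bullet1}$ and $\Gamma=\Omega-aa^\top$. Regressing every coordinate on the first gives the standard representation
$$
\hat\theta=\theta+a\xi+Z,\qquad n\hat V=(Ra+G)(Ra+G)^\top+W .
$$
Here $\xi\sim N(0,1)$, $Z,G\sim N(0,\Gamma)$, $R^2\sim\chi^2_n$ and $W\sim\mathrm{Wishart}(n-1,\Gamma)$ are independent. When $\tilde\Omega=\hat\Omega$,
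$$
x_h(t)=\frac{\theta_h+a_h(\xi+t)+Z_h+tG_h/R}{\sigma_h},\qquad n\sigma_h^2=(Ra_h+G_h)^2+W_{hh}. \tag{2}
$$

We use two flows $T_t$ on $\omega=(\xi,Z,G,R,W)$. The *shift flow* adds $t$ to $\xi$. The *rotation flow* does the same and also replaces $(Z,G)$ by
$$
\big(Z\cos(t/R)+G\sin(t/R),\ \ G\cos(t/R)-Z\sin(t/R)\big).
$$
Let $y(t)$ be the $t$-statistics computed from $T_t\omega$.

Draw $\xi^*\sim N(0,1)$ independently and put $\tau=\xi^*-\xi$. Stars denote values at $T_\tau\omega$. Both flows preserve $\rho_h^2=Z_h^2+G_h^2$.

For fixed $\bar t$, let $\mathcal G$ be the event that $|\tau|\le\bar t$, that all $\rho_h\le\log n$, and that all $\sigma_h$ and $\sigma_h^*$ are within $(\log n)/\sqrt n$ of one. Note that $\sigma_1=R/\sqrt n$. Lemma B.1 and standard tail bounds give $P(\mathcal G^c)\le P(|\tau|>\bar t)+o(1)$.

For Holm's rule, put $r=m-|S|$ and $d_j=c_{r+j}$. Let $\psi_{(j)}$ be the $j$th smallest of $\psi(x_h)$, $h\in S$, and define
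$$
M(x)=\min_{j\le|S|}(\psi_{(j)}-d_j),\qquad M^\circ(x)=c_r-\max_{h\notin S}\psi(x_h),
$$
with $M^\circ=\infty$ if $r=0$. Then $\mathcal X=\{M\ge0,\ M^\circ>0\}$.

## A Mathematical proofs of results in the main text

### Proof of Theorem 1(a)

Use the rotation flow and write $x=x(\tau)$, $y=y(\tau)$. Note that $x_1=y_1$.

Condition on $(\xi,\xi^*,G^*,R,W)$, with all $\sigma_h^*\in[1/2,2]$. By Lemma B.1, $Z^*\sim N(0,\Gamma)$ under this conditioning. The lower block of $\Gamma$ is a Schur complement of $\Omega$, so $(y_h)_{h\ge2}$ is Gaussian with covariance at least $\kappa I/4$.

The quantity $\delta_h$ in Lemma B.2 is now a function of $y_h$ alone. Let $\chi=1$ for one-sided testing, and $\chi(u)=\max(-1,\min(2u,1))$ for two-sided testing. Put $v_1=0$ and $v_h(y_h)=2\delta_h\chi(y_h)$ for $h\ge2$. Then $|v_h|+|v_h'|\le C\delta_h=o(1)$ uniformly.

Define $y_h^\pm=y_h\pm v_h$ for $h\in S$, and $y_h^\pm=y_h\mp v_h$ otherwise. By (1),
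$$
1_{\mathcal X}(y^-)\le1_{\mathcal X}(y)\le1_{\mathcal X}(y^+).
$$
On $\mathcal G$, Lemma B.2 gives, for $h\ge2$ and every $u\in[1,\bar c]$,
$$
\psi(y_h-v_h)\ge u\ \Longrightarrow\ \psi(x_h)\ge u\ \Longrightarrow\ \psi(y_h+v_h)\ge u .
$$
Hence $1_{\mathcal X}(x)$ lies between the same two indicators on $\mathcal G$. Apply Lemma B.3 to $y^+$ and $y^-$, and average over the conditioning variables:
$$
P\big(1_{\mathcal X}(x)\ne1_{\mathcal X}(y),\ \mathcal G\big)\le C\Big(\sum_hE\delta_h^2\Big)^{1/2}\le\frac{C\sqrt{m+\bar c^{\,2}\|a\|^2}}{n}\to0 .
$$
Let $\bar t\to\infty$ and apply Lemma B.1. ∎

### Proof of Theorem 1(b)

Take $a_h=m^{-1/2}$ for $h\ge2$, and let the lower block of $\Gamma$ be $(1-1/m)I$. The eigenvalues of $\Omega$ converge to $1$ and $(3\pm\sqrt5)/2$. Put $c=6\sqrt L$, $\theta_1=m$, $\theta_h=c-1$ for $h\ge2$, and $S=\{1,\dots,m\}$. The rule uses the critical value $c$ in its first $k+1$ steps and $c/2$ afterwards, where $k$ is chosen below.

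Fix $t$. With probability tending to one, $x_1(t)\ge c$ and all $x_h(t)\ge c/2$. In that case $t\in A$ exactly when
$$
N(t):=\#\{h\ge2:x_h(t)\ge c\}\ge k .
$$
Given $(\xi,R)$, the terms of this count are i.i.d. By (2), their success probability is
$$
p(t)=E\Big[\Phi\Big(\frac{(\xi+t)/\sqrt m+tG_h/R-1-c(\sigma_h-1)}{\sqrt{1-1/m}}\Big)\,\Big|\,\xi,R\Big].
$$

Let $n\bar\sigma^2=G_h^2+W_{hh}$ and $b=-1-c(\bar\sigma-1)$. For $R\le2\sqrt n$ we have $E[\,|\sigma_h-\bar\sigma|\mid R]=O(n^{-3/2})$. Replacing $\sigma_h$ by $\bar\sigma$ and dropping the denominator therefore changes $p(t)$ by $o(1/n)$.

The variable $b$ is even in $G_h$ and tends to $-1$ in probability. In a second-order expansion of $\Phi$ about $b$, the terms odd in $G_h$ have mean zero, and the remainder is $O_P(n^{-3/2})$. Since $\phi'(-1)=\phi(1)$, writing $p_n=E\Phi(b)$ gives
$$
\sqrt m\,\big(p(t)-p_n\big)=\phi(1)\big(\xi+t+\gamma t^2/2\big)+o_P(1). \tag{3}
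$$

Set $k=\lceil(m-1)p_n+q\phi(1)\sqrt m\rceil$ for a constant $q$. By (3) and the conditional central limit theorem,
$$
\big(\xi,1\{\hat S=S\}\big)\Rightarrow\big(\xi,1\{\xi+\zeta\ge q\}\big),
$$
where $\zeta\sim N\big(0,\Phi(1)\Phi(-1)/\phi(1)^2\big)$ is independent of $\xi$. In particular, $P(\hat S=S)$ has a positive limit.

Each term of $N(t)-N(0)$ is nonzero with conditional probability $o_P(1)$, so the conditional variance of this difference is $o_P(m)$. For $t<-2/\gamma$, (3) then shows that $N(t)>N(0)$ with probability tending to one. Thus $P(\hat S=S,\ t\notin A)\to0$ for each such $t$.

The denominator of $U(0)$ is at most $\sigma_1$. By Fubini's theorem and dominated convergence, on $\{\hat S=S\}$,
$$
U(0)\ge\Phi(\xi-2/\gamma)-o_P(1).
$$
The upper limit of conditional coverage is therefore at most
$$
P\big(\xi\le2/\gamma+\Phi^{-1}(1-\alpha/2)\ \big|\ \xi+\zeta\ge q\big),
$$
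which is below $\pi$ for large $q$. ∎

### Proof of Theorems 2(a) and 3(a)

We may assume $\epsilon<1$. For Theorem 2(a), use the rotation flow and put $\eta=(\log n)^3/n$. Then Lemma B.2 holds with all $\delta_h\le\eta$.

For Theorem 3(a), use the shift flow, for which $y_h(t)=X_h+ta_h/\sigma_h$. On $\mathcal G$ and the accuracy event, $\|x(\tau)-y(\tau)\|_\infty\le\eta$ for some $\eta=n^{-1/2+o(1)}$.

On these events, in either case, $1_{\mathcal X}(x(\tau))\ne1_{\mathcal X}(y(\tau))$ implies $|M(y(\tau))|\le\eta$ or $|M^\circ(y(\tau))|\le\eta$. By Lemma B.1, $y(\tau)$ has the law of $X$. It therefore suffices to show that $P(|M(X)|\le\eta)$ and $P(|M^\circ(X)|\le\eta)$ vanish. Condition on $\hat V$, with all $|\sigma_h-1|\le(\log n)/\sqrt n$.

Nazarov's inequality states that a Gaussian vector $Y\in\mathbb R^p$, $p\ge2$, with variances at least $1/4$ satisfies
$$
P(Y\le u+\eta\mathbf 1)-P(Y\le u)\le C\eta\sqrt{\log p}
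$$
for all $u\in\mathbb R^p$ and $\eta>0$ (Chernozhukov, Chetverikov and Kato 2017, Lemma A.1). Apply it to the insignificant coordinates, together with their negatives in the two-sided case. This handles $M^\circ$.

If $m\le n^{1/5}$, a union bound over coordinates and critical values gives $P(|M|\le\eta)\le Cm^2\eta\to0$. If $m>n^{1/5}$, the growth condition gives $\eta\le m^{-1/4-\epsilon/32}$, and Lemma B.4 applies with $\epsilon/32$. ∎

### Proof of Theorem 2(b)

Take $\Omega=I$, $\theta_1=m$, $\theta_h=\mu$ for $h\ge2$, and $S=\{1,\dots,m\}$. Rescale $t$ by $\sigma_1$. Then $x_h(t)=X_h+tr_h$ with $r_h=\hat\Omega_{h1}$, and the weight in $U(d)$ becomes $\phi(t+(\xi-d)/\sigma_1)$.

For $h\ge2$ the pairs $(X_h,r_h)$ are i.i.d. The variable $r_h=G_h/(G_h^2+W_{hh})^{1/2}$ is a coordinate of a uniform point on the unit sphere in $\mathbb R^n$, and is independent of $X_h$. It is symmetric, $Er_h^2=1/n$, and $P(|r_h|>L/\sqrt n)\le2e^{-L^2/2}$.

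Let $F_t$ be the distribution function of $x_h(t)$, so that
$$
F_0(c)=E\Phi(c\sigma_h-\mu),\qquad F_t(c)=EF_0(c-tr_h).
$$
We use the quantity $H$ and the window $\mathcal I$ of Lemma B.5, with a small constant $\varepsilon\le0.01$ fixed below. Since $x_1(t)\ge c_m$ for $|t|\le L$ outside an event of exponentially small probability, that lemma determines whether $t\in A$.

*Choice of $\mu$.* By (6) and continuity, $H(F_0)$ takes the values $2$ and $1/2$ at means of the form $(2+o(1))\sqrt L$. By Lemma B.5, the selection probabilities at these means tend to zero and one. Choose $\mu$ between them with $P(\hat S=S)=1/2$. Lemma B.5 then forces
$$
H(F_0)\ge1-m^{-1/4+\varepsilon}.
$$
Moreover, $F_t$ is near-critical uniformly over $|t|\le L$.

*Variance inflation.* For $c\in[0,c_m+1]$, we have $\mu-c\sigma_h\in[\sqrt L/2,3\sqrt L]$ outside an event of exponentially small probability. Mills' ratio gives $F_0'\le C\sqrt L\,F_0$ and $LF_0/C\le F_0''\le CLF_0$ on this range. Expanding $F_0(c_k-tr_h)$ to second order and using symmetry yields
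$$
1+\frac{t^2}{n}\le\frac{F_t(c_k)}{F_0(c_k)}\le1+\frac{L^2t^2}{n}\qquad(|t|\le L,\ k\le m). \tag{4}
$$

Put $t_0=\sqrt n\,m^{-1/8-\varepsilon}$ and $t_1=\sqrt n\,m^{-1/8+\varepsilon}$. Since $m\ge n^{4+\epsilon}$, we can take $\varepsilon$ small enough that $t_1\to0$.

*Distant points are excluded.* If $t_1\le|t|\le L$, then (4) gives $H(F_t)>1+m^{-1/4+\varepsilon}$. By Lemma B.5, $P(t\in A)\le2m^{-1/2}$.

*Comparison of nearby points.* Let $|t|,|s|\le t_1$ and $N_t(c)=\#\{h\ge2:x_h(t)<c\}$. The difference $N_t(c_k)-N_s(c_k)$ is a sum of i.i.d. terms in $\{0,\pm1\}$. A term is nonzero only if $|X_h-c_k|\le t_1|r_h|$. By (6), the variance of the sum is at most $km^{-1/8+\varepsilon+o(1)}$.

By Bernstein's inequality, with probability $1-o(1/m)$, the sum is within $km^{-0.3}$ of its mean for every $k\in\mathcal I$. Here we use $k\ge m^{1/2-\varepsilon}$ and $5/16-\varepsilon>0.3$.

Suppose that $|N_t(c_k)-N_s(c_k)|\le wk$ on $\mathcal I$ for some $w\le1/2$, and that the event of Lemma B.5 holds at both points. If $t\in A$ and $s\notin A$, then $N_s(c_k)\ge k$ for some $k\in\mathcal I$. Hence $N_t(c_k)\ge k':=\lceil(1-w)k\rceil$, and
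$$
0\le M(x(t))\le c_k-c_{k'}\le\log(k/k')\le2w. \tag{5}
$$
The third inequality uses $\phi(c)/\Phi(-c)\ge1$ for $c\ge1$. Given $\hat V$, Lemma B.4 applies to $x(t)$ and bounds the probability of (5). We use this twice.

1. For $s=-t$ the mean difference is zero, so we can take $w=m^{-0.3}$. Hence $P(t\in A,\ -t\notin A)\le m^{-\delta}$, where $\delta>0$ depends on $C_0$ but not on $\varepsilon$. We require $\varepsilon<\delta/3$.
2. For $t=0$ and $|s|\le t_0$, (4) and (6) bound the mean difference by $km^{-1/4-2\varepsilon+o(1)}$. We can take $w=m^{-1/4-\varepsilon}$, so $P(0\in A,\ s\notin A)\to0$ uniformly in $s$.

*Conclusion.* By Fubini's theorem and Markov's inequality, on $\{\hat S=S\}$ each of the following sets has Lebesgue measure $o_P(t_0)$:
$$
[-t_0,t_0]\setminus A,\qquad\{t\in A:|t|\le t_1,\ -t\notin A\},\qquad\{t\in A:t_1\le|t|\le L\}.
$$
For fixed $d$, the weight of $\{|t|>L\}$ is also $o_P(t_0)$. On $[-t_1,t_1]$ the weight is constant up to a factor $1+o_P(1)$ and bounded away from zero in probability. Thus $U(d)\to1/2$ in conditional probability for every fixed real $d$. Monotonicity of $U$ completes the proof. ∎

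### Proof of Theorem 3(b)

Let $\zeta,e_1,\dots,e_m$ be independent standard normal variables. Take $S=\{1,\dots,m\}$ and the design in which
$$
\hat\theta_1=m+\frac{\zeta+e_1}{\sqrt2},\qquad\hat\theta_h=\mu+\frac{\zeta}{\sqrt n}+\sqrt{1-1/n}\;e_h\quad(h\ge2).
$$
Then $\Omega\succeq I/2$. Fix $q$, and choose $\mu$ such that $c\mapsto\Phi(c-\mu-q/\sqrt n)$ has $H=1$. By (6), $\mu=(2+o(1))\sqrt L$.

Condition on $\zeta$ and on the norm $R_0$ of the centred factor sample, where $R_0^2\sim\chi_n^2$. We may assume $R_0\le2\sqrt n$. Apply (2) with the factor in the role of the first coordinate. It shows that $X_2,\dots,X_m$ are conditionally i.i.d., with distribution function
$$
F(c)=E\,\Phi\Big(\frac{c\sigma_h-\mu-\zeta/\sqrt n}{\sqrt{1-1/n}}\Big).
$$
Both $E(\sigma_h-1)$ and $E(\sigma_h-1)^2$ are $O(1/n)$. Also, $|\sigma_h-1|\le L/\sqrt n$ outside an event of probability $O(e^{-L^2/C})$. Taylor expansion and Mills' ratio give, uniformly on $[0,c_m]$,
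$$
F(c)=\Phi(c-\mu-\zeta/\sqrt n)\,\big(1+O(L^3/n)\big).
$$

The logarithmic derivative of $\Phi$ exceeds one at these arguments. For fixed $\zeta\ne q$, the number $1-H(F)$ therefore has the sign of $\zeta-q$ and magnitude at least $|\zeta-q|/(2\sqrt n)$. Since $m\ge n^{2+\epsilon}$, this exceeds $m^{-1/4+\varepsilon}$ when $\varepsilon$ is small. By Lemma B.5, the events $\{\hat S=S\}$ and $\{\zeta>q\}$ differ with vanishing probability.

By (2), $\max_{h\ge2}|\hat\Omega_{h1}|\le(1+o_P(1))\sqrt{2L/n}$. With probability tending to one, thresholding removes all these entries, and only the first coordinate moves along $x(t)$. On $\{\hat S=S\}$ we then have $A\supseteq[-m/2,\infty)$, so $U(0)=\Phi(\xi)+o_P(1)$. Conditional coverage converges to
$$
P\big(|\zeta+e_1|/\sqrt2\le\Phi^{-1}(1-\alpha/2)\ \big|\ \zeta>q\big),
$$
which is below $\pi$ for large $q$. ∎

## B Technical lemmas

**Lemma B.1 (Comparison with an exact pivot).** *For either flow, $T_\tau\omega$ has the law of $\omega$ and is independent of $\xi$. If*
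$$
D_n:=P\big(1_{\mathcal X}(x(\tau))\ne1_{\mathcal X}(y(\tau))\big)\to0,
$$
*then $\Delta_n\to0$.*

*Proof.* Given $(\xi,R,W)$, a rotation preserves the law of $(Z,G)$. Hence $\omega^\circ=T_{-\xi}\omega$ is independent of $\xi$. The first claim follows from $\omega=T_\xi\omega^\circ$ and $T_\tau\omega=T_{\xi^*}\omega^\circ$.

Let $B=\{u:X(T_u\omega^\circ)\in\mathcal X\}$, and write $\Phi(B)$ for its standard normal measure. The set $B$ is independent of $\xi$, and $y(t)\in\mathcal X$ exactly when $\xi+t\in B$. Therefore
$$
U^\circ=\Phi(B\cap(-\infty,\xi])/\Phi(B)
$$
is uniform given $\hat S=S$. Moreover, $P(\hat S=S,\ \Phi(B)\le u)\le u$ for every $u>0$.

On $\{\hat S=S\}$ we have $|U(0)-U^\circ|\le2I/\Phi(B)$, where
$$
I=\int\big|1_A(t)\phi((\xi+t)/\sigma_1)-1_B(\xi+t)\phi(\xi+t)\big|\,dt .
$$
Given the data, $\tau$ has density $\phi(\xi+t)$. Thus $EI\le D_n+E|\sigma_1-1|\to0$. It follows that $(U(0)-U^\circ)1\{\hat S=S\}\to0$ in probability, which gives $\Delta_n\to0$. ∎

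**Lemma B.2 (The line is tangent to the curve).** *Use $\tilde\Omega=\hat\Omega$ and the rotation flow, and let $|u|\le\bar c\le\sqrt n$. On $\mathcal G$, if $u$ lies between $x_h(\tau)$ and $y_h(\tau)$, then*
$$
|y_h(\tau)-u|\le\delta_h:=\frac{C}{n}\,(1+\bar c|a_h|)\big(1+\min(\rho_h^2,\log^2n)\big),
$$
*where $C$ depends only on $\bar t$.*

*Proof.* Put $\vartheta=\tau/R$. By (2),
$$
\sigma_h(x_h-u)-\sigma_h^*(y_h-u)=Z_h(1-\cos\vartheta)+G_h(\vartheta-\sin\vartheta)+u(\sigma_h^*-\sigma_h).
$$
The first two terms on the right total at most $\rho_h\vartheta^2$ in magnitude. Since $|G_h^*-G_h|\le\rho_h|\vartheta|$, we also have
$$
n|\sigma_h^{*2}-\sigma_h^2|\le2\rho_h|\vartheta|(R|a_h|+\rho_h).
$$
When $u$ lies between $x_h$ and $y_h$, the left side of the identity has magnitude at least $\sigma_h^*|y_h-u|$. The claim follows from $R\asymp\sqrt n$ and $\bar c\le\sqrt n$. ∎

**Lemma B.3 (Small deformations).** *Let $Y\sim N(\nu,\Sigma)$ with $\Sigma\succeq\kappa I$. Let $v(Y)=(v_h(Y_h))_h$, where each $v_h$ is bounded and $\frac12$-Lipschitz. The total variation distance between $Y+v(Y)$ and $Y$ is at most*
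$$
\Big(\sum_hE\big[v_h(Y_h)^2/\kappa+v_h'(Y_h)^2\big]\Big)^{1/2}.
$$

*Proof.* By change of variables, the Kullback–Leibler divergence of $Y+v(Y)$ from $Y$ is
$$
E\Big[(Y-\nu)^\top\Sigma^{-1}v+\tfrac12v^\top\Sigma^{-1}v-\sum_h\log(1+v_h')\Big].
$$
Integration by parts turns the first term into $\sum_hEv_h'$. Now use $u-\log(1+u)\le u^2$ for $|u|\le1/2$, and Pinsker's inequality. ∎

**Lemma B.4 (Anti-concentration for Holm's rule).** *Fix $\kappa>0$ and $\epsilon\in(0,1/4)$. Let $Y\sim N(\mu,\Omega)$ for a correlation matrix $\Omega\succeq\kappa I$. Let $x_h=Y_h/\sigma_h$ for constants with $|\sigma_h-1|\le m^{-\epsilon}$. For large $m$, uniformly in $\mu,\Omega,\sigma$ and $S$,*
$$
P\big(|M(x)|\le m^{-1/4-\epsilon}\big)\le m^{-\epsilon/30}.
$$

*Proof.* We may assume $\kappa\le1/2$. In the two-sided case, changing signs lets us assume all $\mu_h\ge0$. Write $Y=\mu+z+\sqrt\kappa\,e$, with independent $z\sim N(0,\Omega-\kappa I)$ and $e\sim N(0,I)$. All sums below run over $h\in S$.

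Put $\eta=m^{-1/4-\epsilon}$ and $J=\lceil m^{1/2+\epsilon}\rceil$, and define
$$
N(c)=\sum1\{\psi(x_h)<c\},\qquad\bar N(c)=E[N(c)\mid z],\qquad Q(c,z)=\sum\Phi\Big(\frac{c-\mu_h-z_h}{\sqrt\kappa}\Big).
$$
We have $\phi(u)\le C(1+|u|)\{\Phi(u)-\Phi(u-\frac12)\}$ for all $u$, and $\phi(u)\le m^{-4}$ for $|u|\ge3\sqrt L$. Termwise differentiation therefore shows that $\log(1+\bar N)$ and $\log(1+Q)$ are $L$-Lipschitz in $c\ge1/2$.

*Step 1: small ranks.* Let $M_1$ be the minimum defining $M$ restricted to $j\le J$, and put $d=d_{\min(J,|S|)}$. Condition on $z$.

If $\bar N(d-\eta)\ge2J$, Chebyshev's inequality gives $M_1<-\eta$ with probability at least $1-2/J$.

Otherwise $\bar N(d+2/L)\le CJ$. Take an $L$-Lipschitz function $w$ with values in $[0,1]$, equal to one on $[1/2,d+1/L]$ and zero outside $[1/4,d+2/L]$. Define $x_h^\pm=x_h\pm2\eta\,\mathrm{sign}(x_h)\,w(\psi(x_h))$.

Always $M_1(x^-)\le M_1(x^+)$. If $|M_1(x)|\le\eta$, then $M_1(x^-)<0\le M_1(x^+)$. Lemma B.3 thus gives
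$$
P(|M_1|\le\eta\mid z)\le C\eta L\sqrt J\le CLm^{-\epsilon/2}.
$$

It remains to bound the probability of the event $\mathcal E$ that $M\ge-\eta$ and $\psi_{(j)}\le d_j+\eta$ for some $j>J$. We may assume $|S|>J$.

*Step 2: a large critical rank forces a tangency.* Put
$$
J_0=\lceil m^{1/2+\epsilon/2}\rceil,\qquad\underline d=d_{J_0}\ge(1+\epsilon/3)\sqrt L,\qquad\iota=m^{-\epsilon/10}.
$$
Let $j(c)=\beta/\Phi(-c)-r$. Then $j(d_j)=j$, and $(\log j)'(c)\ge c$ for $c\ge\underline d$. Define
$$
\Lambda(z)=\sup_{c\ge\underline d}Q(c,z)/j(c).
$$

Outside an event of probability $CLm^{-\epsilon/4}$, the following three statements hold.

- $|N-\bar N|\le L\bar N^{1/2}+L^2$ at all points $d_j\pm\eta$. This is Bernstein's inequality given $z$.
- In the two-sided case, $\sum P(x_h\le-\underline d+\eta\mid z)\le m^{1/2+\epsilon/4}$. Indeed, this sum has mean at most $m\Phi(-\sqrt L)\le\sqrt m$.
- The vector $z$ is *typical*, meaning that $\|z\|_\infty\le L$ and $\sum\exp\{z_h^2/(2-2\kappa)\}\le m^{1+\epsilon/4}$. Each term, restricted to $|z_h|\le L$, has mean at most $2L$.

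The first two statements and the Lipschitz bound allow us to replace $N(d_j\pm\eta)$ by $Q(d_j,z)$ for $j\ge J_0$, with error $o(\iota^2)\max\{j,Q(d_j,z)\}$. On $\mathcal E$ we obtain
$$
\Lambda(z)\le1+\iota^2,\qquad Q(d_j,z)\ge(1-\iota^2)j\ \text{ for some }j>J .
$$
For the first bound, use monotonicity between consecutive $d_j$, and $Q\le|S|\le j(c)$ for $c\ge c_m$.

Since $Q(\underline d,z)\le2J_0$ and $Q(d_j,z)\ge J/2$, the Lipschitz bound gives $d_j-\iota\ge\underline d$. Over $[d_j-\iota,d_j]$, the function $\log Q$ must then rise by at least $\iota\underline d-3\iota^2$. The mean value theorem and the Lipschitz bound yield $c\in[\underline d,c_m]$ with
$$
\partial_cQ(c,z)\ge(\underline d-1)Q(c,z),\qquad Q(c,z)\ge\max\{J/2,\ (1-3L\iota)j(c)\}.
$$

Let $\mathcal B$ be the set of typical $z$ with $\Lambda(z)\le1+\iota^2$ for which such a $c$ exists. It suffices to bound $P(z\in\mathcal B)$.

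*Step 3: curvature at a tangency.* Fix $z\in\mathcal B$ and the smallest such $c$. Put
$$
u_h=\frac{c-\mu_h-z_h}{\sqrt\kappa},\qquad\Psi=\sum\phi(u_h),\qquad w_h=\frac{\phi(u_h)}{\Psi},
$$
and let $\lambda=-\sum w_hu_h$ and $\bar z=\sum w_hz_h$. Note that $\Psi=\sqrt\kappa\,\partial_cQ\ge\sqrt\kappa(\underline d-1)Q\ge Q$.

By Cauchy–Schwarz and $\phi(u)/\Phi(u)\le1+\max(-u,0)$,
$$
\Psi/Q\le\sum w_h\frac{\phi(u_h)}{\Phi(u_h)}\le1+\sum w_h\max(-u_h,0).
$$
Also $\sum w_h\max(u_h,0)\le Q/\Psi\le1$, since $u\phi(u)\le\Phi(u)$. Therefore
$$
\lambda\ge\Psi/Q-2\ge(1+\epsilon/4)\sqrt{\kappa L}.
$$
By Jensen's inequality and typicality,
$$
\exp\Big(\frac{\lambda^2}2+\frac{\bar z^2}{2-2\kappa}\Big)\le\sum w_h\exp\Big(\frac{u_h^2}2+\frac{z_h^2}{2-2\kappa}\Big)\le\frac{m^{1+\epsilon/4}}{\Psi}\le\sqrt m .
$$
Since $\lambda^2\ge\kappa L$, this gives $|\bar z|\le(1-\kappa)\sqrt L$.

Draw $g\sim N(0,\Omega-\kappa I)$ independently. Put $z_\vartheta=z\cos\vartheta+g\sin\vartheta$ and $f(\vartheta)=Q(c,z_\vartheta)$. Each $g_h$ has variance $1-\kappa$, so
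$$
E_gf''(0)=\Psi\Big(\frac{(1-\kappa)\lambda}{\kappa}+\frac{\bar z}{\sqrt\kappa}\Big)\ge\frac{\epsilon(1-\kappa)}4\sqrt{L/\kappa}\ \Psi\ge f(0).
$$
The correlations among the $g_h$ do not enter this expectation.

*Step 4: tangencies are rare.* For $i=1,2,3$ we have $|\Phi^{(i)}|\le L^2\Phi+m^{-2}$. If $\|g\|_\infty\le L$, it follows that $|f^{(i)}|\le L^6(f+1)$. The event $\|g\|_\infty>L$ contributes $o(1)$ to $E_gf''(0)$. Step 3 therefore implies
$$
P_g\big(\|g\|_\infty\le L,\ f''(0)\ge f(0)/2\big)\ge L^{-7}.
$$
Let $\mathcal B^*$ be the set of pairs $(z,g)$ with $z\in\mathcal B$ and $g$ in this event. Then $P(z\in\mathcal B)\le L^7P(\mathcal B^*)$.

For a pair in $\mathcal B^*$, the derivative bounds give $f''(\vartheta)\ge f(0)/4$ on $|\vartheta|\le L^{-7}$. On the side of zero where $f'(0)\vartheta\ge0$,
$$
\Lambda(z_\vartheta)\ge f(\vartheta)/j(c)\ge(1-3L\iota)(1+\vartheta^2/8).
$$
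On that side, $z_\vartheta\notin\mathcal B$ whenever $6\sqrt{L\iota}\le|\vartheta|\le L^{-7}$.

Now take any pair $(z,g)$, and let $\Theta$ be the set of angles in $[0,L^{-7}]$ whose rotation carries it into $\mathcal B^*$. We have just shown that every point of $\Theta$ is within $6\sqrt{L\iota}$ of $\inf\Theta$ or $\sup\Theta$. Hence $\Theta$ has measure at most $12\sqrt{L\iota}$.

Rotations preserve the law of $(z,g)$, so Fubini's theorem gives $P(\mathcal B^*)\le12L^7\sqrt{L\iota}$. Thus $P(z\in\mathcal B)\le12L^{15}m^{-\epsilon/20}$. Adding the bounds from Steps 1 and 2 proves the lemma. ∎

For the last lemma, let $F$ be a continuous distribution function depending on $m$, and put
$$
H(F)=\max_{k<m}\frac{(m-1)F(c_k)}{k}.
$$
Suppose that $\log F(c)=-(\mu_0\sqrt L-c)^2/2+o(L)$ uniformly on $[0,c_m]$, where $\mu_0\in[3/2,5/2]$. Since $c_k=\sqrt{2\log k}+o(\sqrt L)$ uniformly in $k\le m$, writing $k=m^u$ gives
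$$
\frac{(m-1)F(c_k)}{k}=m^{1-\mu_0^2/4-(\sqrt{2u}-\mu_0/2)^2+o(1)}. \tag{6}
$$
We call $F$ *near-critical* if this condition holds with $\mu_0=2$.

**Lemma B.5 (Holm's rule near its critical mean).** *Let $x_2,\dots,x_m$ be i.i.d. with a near-critical distribution function $F$, and put $N(c)=\#\{h\ge2:x_h<c\}$. Fix $\varepsilon\in(0,0.01]$ and let $\mathcal I=[m^{1/2-\varepsilon},m^{1/2+\varepsilon}]$. With probability at least $1-m^{-1/2}$, all these statistics are positive and*
$$
N(c_k)<k\ \ (k\notin\mathcal I),\qquad|N(c_k)-(m-1)F(c_k)|\le km^{-1/4+\varepsilon}\ \ (k\in\mathcal I).
$$
*Suppose this event holds and $x_1\ge c_m$. Then Holm's rule rejects all hypotheses if $H(F)<1-m^{-1/4+\varepsilon}$, and does not if $H(F)>1+m^{-1/4+\varepsilon}$.*

*Proof.* By (6), the expected number of statistics below $c_{\lceil L^3\rceil}$ is $m^{-1+o(1)}$. This handles positivity and all $k\le L^3$.

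For the other $k\notin\mathcal I$, (6) gives $EN(c_k)=o(k)$ uniformly. Chernoff's bound then gives $P(N(c_k)\ge k)\le e^{-k}$.

For $k\in\mathcal I$, the variance of $N(c_k)$ is at most $km^{o(1)}$. Bernstein's inequality and a union bound give the stated deviations.

Finally, all hypotheses are rejected exactly when $N(c_k)<k$ for every $k<m$. If $H(F)>1$, then (6) shows that the maximum defining it is attained in $\mathcal I$. Both conclusions follow. ∎
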